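# From Relational Statistics to Beliefs: The Quantifier Prefixes That Preserve Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Grove, Halpern and Koller studied three methods for turning a knowledge base into degrees of belief, and characterized them for unary predicates. We consider vocabularies of any maximum arity $r$. Our knowledge bases combine a prenex first-order sentence with approximate, unnegated statistical assertions, which may be nested. For suitable quantifier prefixes, we prove that the random-worlds method concentrates on the points of maximum entropy and the random-propensities method on the points of maximal independence. When $r\ge2$, the random-structures method also follows maximum entropy. These points determine the degree of belief in a quantifier-free query about new individuals whenever they agree on it.

We also determine exactly which prefixes are suitable. Let $r\ge2$. With equality, they are $\exists^*\forall^*$ and $\exists^*\forall\exists^*$. Without equality, they are $\exists^*\forall^*$, the prefixes with fewer than $r$ universal quantifiers and, if $r=2$, also $\exists^*\forall\forall\exists^*$. For every other prefix, there is a knowledge base on which the characterization fails for all three methods.

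## 1 Introduction

Much of what an agent knows about a population concerns the relations among its members. Suppose that it needs a degree of belief in "Ann knows Bob," and holds some of the following information:

**A** At least 30% of people each know at least 90% of the population.

**B** Any two people know someone in common.

**C** Everyone has a mentor, and trusts exactly the people that mentor knows.

Bacchus, Grove, Halpern and Koller (BGHK92) answer such questions by putting a prior on finite worlds, conditioning on the knowledge base, and letting the domain grow. They consider three priors: *random worlds*, *random structures* and *random propensities*. For unary vocabularies, they characterize these by maximum entropy, center of mass and maximal independence, respectively. Grove, Halpern and Koller (GHK94) developed the first characterization in detail, and suspected that maximum entropy has no role beyond unary predicates.

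The three items illustrate three difficulties.

**Patterns:** Item **A** constrains how acquaintance is distributed across people, so the overall frequency of *Knows* is not an adequate summary. We use the frequencies of all finite patterns.

**Witnesses:** Item **B** can be falsified by a change too small to affect any limiting frequency. We must show that the worlds favored by entropy can be given the required witnesses at negligible cost.

**Hidden dependence:** Item **C** makes *Trusts* a copy of *Knows* with its rows rearranged. A small sample rarely contains both a person and that person's mentor, so the two relations can look independent. Entropy then overestimates the number of worlds.

We show that the quantifier prefix decides whether the last two difficulties can always be overcome. Let $r$ be the largest arity in the vocabulary, and call the following prefixes *tame*.

| | With equality | Without equality |
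|---|---|---|
| $r=1$ | all | all |
| $r=2$ | $\exists^*\forall^*$, $\exists^*\forall\exists^*$ | $\exists^*\forall^*$, $\exists^*\forall\exists^*$, $\exists^*\forall\forall\exists^*$ |
| $r\ge3$ | $\exists^*\forall^*$, $\exists^*\forall\exists^*$ | $\exists^*\forall^*$, any prefix with fewer than $r$ universal quantifiers |

Theorem 1 characterizes the methods for tame sentences combined with approximate, unnegated statistics. It covers random structures only for $r\ge2$. Theorem 7 shows that no prefix can be added to the table. For $r=2$, the tame prefixes are the decidable ones of the classical decision problem (BGG97). For $r\ge3$ they include undecidable classes, such as $\forall\exists\forall$ without equality.

The unary theory is due to (PV89; BGHK92; GHK94). For graphs, Chatterjee and Varadhan (CV11) proved an entropy principle for density constraints, and Hatami, Janson and Szegedy (HJS18) proved one for hereditary classes. The former was extended to densities of linear hypergraphs (LZ15), and then to several symmetric relations (ARW24). Cook, Dembo and Pham (CDP21) give quantitative large deviation results for hypergraphs, and Terry (Ter18) counts hereditary classes of relational structures. The entropy rate we use appears in (Ald85; AFP18). Our treatment of universal sentences follows this line of work. The main new contributions are the treatment of quantifier alternation and the exact classification.

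On the logical side, conditional probabilities need not converge once a binary predicate is present (GHK96). Prefix classifications are known for the different question of 0-1 laws in existential second-order logic (KV90; PS93). Our proofs adapt weak regularity (FK99; Gow06), the random witnesses of Gurevich and Shelah (GS83), and a construction of Goldfarb (Gol84). We point out each use below.

## 2 The Methods over Relational Vocabularies

Fix a finite vocabulary of predicates and constants, with largest arity $r\ge1$. A *world* of size $N$ is a structure on $\{1,\dots,N\}$. An element is *named* if a constant denotes it. We write $\|\psi\|_{\bar y}$ for the proportion of tuples $\bar y$ satisfying $\psi$. Logarithms are natural, $H$ is Shannon entropy, and $b(p)=-p\log p-(1-p)\log(1-p)$.

The *statistical formulas* form the least class that

- contains the quantifier-free formulas;
- contains $t\preceq0$ for each real polynomial $t$ in terms $\|\psi\|_{\bar y}$, where $\psi$ is quantifier-free and may have other free variables;
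- is closed under $\wedge$, $\vee$, and the formation of $\|\chi\|_{\bar y}\succeq\alpha$ from a statistical formula $\chi$ and a real $\alpha$.

Given a tolerance $\tau$, the formula $\chi^\tau$ reads each $t\preceq0$ as $t\le\tau$ and each $\|\cdot\|\succeq\alpha$ as $\|\cdot\|\ge\alpha-\tau$. Thus $\chi^\tau$ weakens as $\tau$ grows. We write $t\approx t'$ for a pair of comparisons, and multiply out conditional proportions. Item **A** becomes
$$\big\|\,\|\mathit{Knows}(x,y)\|_y\succeq0.9\,\big\|_x\succeq0.3 .$$

A knowledge base $KB$ is *admissible* if it is a finite disjunction of sentences of these two forms:

- $\theta\wedge\sigma$, where $\theta$ is a prenex first-order sentence with a tame prefix and $\sigma$ is a statistical sentence;
- $\exists\bar z\,\forall\bar x\,\chi$, where $\chi$ is a statistical formula.

In the first form, the choice of column in the table depends only on whether $\theta$ uses equality.

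Each method gives a world $W$ a weight.

- Random worlds ($w$) uses weight 1.
- Random structures ($s$) uses the reciprocal of the number of worlds isomorphic to $W$ when constants are ignored.
- Random propensities ($p$) is indifferent among the possible cardinalities of the relations. It uses $\prod_R\binom{N^{\mathrm{arity}(R)}}{|R^W|}^{-1}$, the direct extension of the unary definition.

We write $\Pr_N^{*,\tau}(\cdot\mid KB)$ for the normalized weights on the models of $KB^\tau$ of size $N$. As in (GHK94), the *degree of belief* $\Pr^*_\infty$ is the common limit, as $\tau\to0$, of the lower and upper limits in $N$, if there is one.

The *profile* $\pi_W$ lists the proportions in $W$ of all quantifier-free formulas, with constants and equality allowed. Profiles lie in a countable power of $[0,1]$, which is compact and metrizable. A *point* is a limit of profiles of worlds whose sizes tend to infinity. Let $S^\tau$ be the compact set of points that arise from models of $KB^\tau$, and put
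$$S(KB)=\bigcap_{\tau>0}S^\tau .$$

An *$m$-type* is a complete quantifier-free description of $x_1,\dots,x_m$ and the constants. A point $\mu$ gives a distribution $\mu_m$ on $m$-types. This distribution is invariant under permuting the variables, and formulas in disjoint variables are independent. Almost surely the $x_i$ are distinct and unnamed, and the description of the constants is fixed. So $\mu_m$ also describes a random world $V_m$ with $m$ unnamed elements.

Shearer's inequality (CGFS86) says that if every index $e$ lies in at least $d$ members of a family $\mathcal F$, then $d\,H((Y_e)_e)\le\sum_{F\in\mathcal F}H((Y_e)_{e\in F})$. Take $Y_e$ to be the type of an $r$-subset $e$, and write $(m)_r=m(m-1)\cdots(m-r+1)$. For a permutation-invariant random type of $n$ distinct unnamed elements, we obtain
$$\frac{H(\text{type of all }n)}{(n)_r}\le\frac{H(\text{type of the first }m)}{(m)_r}\qquad(r\le m\le n).\tag{1}$$
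Such monotonicity arguments are standard for hereditary classes (BT95). Define the *entropy* of a point by
$$h(\mu)=\lim_{m\to\infty}\frac{H(\mu_m)}{(m)_r}=\inf_{m\ge r}\frac{H(\mu_m)}{(m)_r}.$$
As an infimum of continuous functions, $h$ is upper semicontinuous.

## 3 Understanding the Methods

### 3.1 The Characteristic Points

Put
$$g^w=g^s=0,\qquad g^p(\mu)=-\sum_{\mathrm{arity}(R)=r}b\big(\mu(R(x_1,\dots,x_r))\big),$$
and let $J^*=h+g^*$. The *characteristic points* of a method are the maximizers of $J^*$ on $S(KB)$. They form a nonempty compact set whenever $S(KB)\neq\emptyset$.

The nonnegative quantity $-J^p$ is the entropy lost, per $r$-tuple, through dependence among ground atoms. Maximizing $J^p$ therefore maximizes independence. For $r=1$, $h$ is the usual entropy of the proportions, and $-J^p$ is their relative entropy with respect to the product of their marginals.

**Theorem 1:** *Let $KB$ be admissible, with $S(KB)\ne\emptyset$. Let $*$ be $w$ or $p$, or let $*$ be $s$ and $r\ge2$. For every open set $U$ containing the characteristic points, there are $\delta,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ and all sufficiently large $N$, $KB^\tau$ has a model of size $N$, and*
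$$\Pr\nolimits_N^{*,\tau}(\pi_W\notin U\mid KB)\le e^{-\delta N^r}.$$

**Corollary 2:** *Under the same hypotheses, let $\varphi(\bar x),\psi(\bar x)$ be quantifier-free and let $\bar c$ be new constants. Suppose that $\mu(\psi)>0$ at every characteristic point. As $N\to\infty$ and then $\tau\to0$, all limiting values of $\Pr_N^{*,\tau}(\varphi(\bar c)\mid KB\wedge\psi(\bar c))$ lie between the least and greatest values of $\mu(\varphi\mid\psi)$ at characteristic points. If these coincide, the degree of belief exists and equals their common value.*

*Proof.* Under each method, new constants are uniformly distributed, independently of each other and of the rest of the world. So the probability in question is
$$E[\pi_W(\varphi\wedge\psi)\mid KB]\,/\,E[\pi_W(\psi)\mid KB].$$
Apply Theorem 1 to small neighborhoods of the compact set of characteristic points. ∎

For example, let $KB$ consist of **A** and **B**, with *Knows* as the only predicate. At any point, de Finetti's theorem makes the atoms $\mathit{Knows}(x_1,x_j)$, $j>1$, conditionally independent with a random parameter $X$. The law of $X$ is the limiting law of the fraction of people whom $x_1$ knows, so **A** requires $\Pr(X\ge0.9)\ge0.3$. Subadditivity over rows gives $h\le E\,b(X)$.

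This bound is largest exactly when $X$ is $0.9$ with probability $0.3$ and $1/2$ otherwise. Worlds with independent rows of this kind achieve the bound, and satisfy **B** with probability tending to 1. Hence random worlds and random structures both give $\mathit{Knows}(\mathit{Ann},\mathit{Bob})$ degree of belief $E X=0.62$. On learning that Ann knows Carol, they raise it to $E X^2/E X=209/310$.

### 3.2 Counting Worlds

We start with an upper bound that makes no reference to $KB$.

**Lemma 3:** *For every point $\mu$ and $\varepsilon>0$, there is a neighborhood $U$ of $\mu$ such that, for large $N$, at most $\exp((h(\mu)+\varepsilon)N^r)$ worlds of size $N$ have profile in $U$.*

*Proof.* Choose $m\ge r$ and a ball $K$ of distributions around $\mu_m$ on which $H\le(m)_r(h(\mu)+\varepsilon/2)$. Let $U$ require the distribution of $m$-types to lie in the concentric open ball of half the radius.

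Fix the denotations of the constants, in one of $N^{O(1)}$ ways. Choose $W$ uniformly among the worlds with these denotations and with profile in $U$, if there are any. Its law is invariant under permutations of the unnamed elements. The law of the type of $m$ distinct unnamed elements is therefore within $O(1/N)$ of an average of distributions in the smaller ball. So it lies in $K$ for large $N$.

By (1), $H(W)\le N^r(h(\mu)+\varepsilon/2)$. Since $W$ is uniform, this bounds the logarithm of the number of choices. ∎

For a statistical formula $\chi(\bar x)$, let the *defect* $d_\chi(W,\bar a)$ be the least $\tau\in[0,1]$ for which $W\models\chi^\tau(\bar a)$, or 1 if there is none. Call a function of $(W,\bar a)$ *simple* if it is a linear combination of terms $\|\psi(\bar a,\bar y)\|_{\bar y}$ with $\psi$ quantifier-free.

**Lemma 4:** *Each $d_\chi$ is a uniform limit of simple functions. In particular, for a sentence $\sigma$, the defect is a continuous function of the profile and extends continuously to points.*

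*Proof.* A product of proportions is a proportion over disjoint variables. So the simple functions form an algebra, which is closed under averaging over a variable. Their uniform limits have the same properties. By the Weierstrass theorem, these limits are also closed under composition with continuous functions. This handles quantifier-free formulas, comparisons $t\preceq0$, conjunction (a maximum) and disjunction (a minimum).

The defect of $\|\chi\|_{\bar y}\succeq\alpha$ is
$$\min\big(1,\ \inf\{\tau\ge0:\lambda([0,\tau])\ge\alpha-\tau\}\big),$$
where $\lambda$ is the distribution of $d_\chi$ over uniformly random $\bar y$. This expression is 1-Lipschitz in $\lambda$ for the Lévy metric. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in the moments of $\lambda$. Each moment is an average of a power of $d_\chi$, so induction applies. ∎

For lower bounds we use the following observation. Suppose that a random world of size $N$ has entropy at least $(h(\mu)-o(1))N^r$, and lies in a set $\mathcal G$ with probability tending to 1. Its entropy is at most $\log2+\log|\mathcal G|+o(N^r)$, so
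$$|\mathcal G|\ge\exp\big((h(\mu)-o(1))N^r\big).\tag{2}$$
This applies to the worlds $V_n$. Their profiles converge to $\mu$ in probability: the proportion of $\psi$ in $V_n$ has mean $\mu(\psi)+O(1/n)$ and, by independence of disjoint tuples, variance $O(1/n)$.

The next lemma produces many worlds while keeping all lower-arity structure intact. Call a ground atom *principal* if its arguments are $r$ distinct unnamed elements.

**Lemma 5:** *Let $r\ge2$. Suppose that worlds $W_N$ of size $N$, given for all large $N$, have profiles converging to $\mu$. For each neighborhood $U$ of $\mu$, at least $\exp((h(\mu)-o(1))N^r)$ worlds have profile in $U$ and differ from $W_N$ only in principal atoms.*

*Proof.* Let $D$ be the set of unnamed elements of $W_N$, and let $X$ be the set of $r$-tuples of distinct elements of $D$. The *color* $f(x)$ of $x\in X$ lists the truth values of the principal atoms on all orderings of $x$. Write $x_{-i}$ for $x$ with its $i$th coordinate deleted. Fix $\eta>0$.

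*Step 1: a partition.* We use the weak regularity argument of (FK99; Gow06). A family $\mathcal B$ of subsets of $D^{r-1}$ divides $X$ into cells. The cell of $x$ records which orderings of each $x_{-i}$ belong to which members of $\mathcal B$. Let $f_\gamma$ be the indicator of color $\gamma$, and let $q_\gamma(x)$ be its average on the cell of $x$.

Start with $\mathcal B$ empty. If there are a color $\gamma$ and sets $B_1,\dots,B_r$ with
$$\Big|E_{x\in X}\,(f_\gamma-q_\gamma)(x)\prod_i 1_{B_i}(x_{-i})\Big|>\eta,$$
add these sets to $\mathcal B$. By Cauchy–Schwarz and Pythagoras, the quantity $\sum_\gamma E\,q_\gamma^2\in[0,1]$ increases by more than $\eta^2$. So the process stops with $|\mathcal B|\le r/\eta^2$. By multilinearity, we then have
$$\Big|E_{x\in X}\,(f_\gamma-q_\gamma)(x)\prod_i u_i(x_{-i})\Big|\le\eta\tag{3}$$
for all colors $\gamma$ and all $[0,1]$-valued functions $u_i$.

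*Step 2: recoloring.* Obtain $W'$ by recoloring each $r$-subset of $D$ independently, with probabilities $q_\gamma$. Permuting coordinates maps cells to cells and permutes colors correspondingly, so the ordering of the subset does not matter.

Consider a $k$-type of distinct unnamed elements. Up to $O(1/N)$, its proportion in $W_N$ is the average over $D^k$ of a product. This product has one factor $f_\gamma$ for each $r$-subset of the variables, and its other factors each involve fewer than $r$ variables. (We extend $f_\gamma$ and $q_\gamma$ by zero outside $X$.) The expected proportion in $W'$ is obtained by replacing each $f_\gamma$ with $q_\gamma$.

Make these replacements one at a time. When treating an $r$-subset $e$, fix the variables outside $e$. Every other factor omits some variable of $e$, so (3) bounds the change by $\eta$. The total change is at most $\binom kr\eta+O(1/N)$, and the proportion in $W'$ has variance $O(1/N)$. For sufficiently small $\eta$, it follows that $\pi_{W'}\in U$ with probability tending to 1.

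*Step 3: entropy.* Let $\bar H_N$ be the conditional entropy of the color of a uniform $x\in X$, given its cell. Then $H(W')=\binom{|D|}r\bar H_N$.

Choose $m$ distinct elements of $D$ at random. Reveal their non-principal atoms in $W_N$ and the membership of their $(r-1)$-tuples in the sets of $\mathcal B$. This has entropy at most $Cm^{r-1}$, where $C$ is independent of $m$ and $N$, and it determines all their cells. Their type therefore has entropy at most $Cm^{r-1}+\binom mr\bar H_N$.

Letting $N\to\infty$ and then $m\to\infty$ gives $\liminf_N\bar H_N\ge r!\,h(\mu)$. Now apply (2). ∎

### 3.3 Supplying the Witnesses

**Proposition 6:** *Let $KB$ be admissible and let $\mu\in S(KB)$. For every $\tau>0$ and every neighborhood $U$ of $\mu$, at least $\exp((h(\mu)-o(1))N^r)$ models of $KB^\tau$ of size $N$ have profile in $U$.*

*Proof.* We may assume that $\tau<1$. Choose models $M_j$ of $KB^{\tau_j}$ whose profiles converge to $\mu$, with $\tau_j\to0$ and $|M_j|\to\infty$. Passing to a subsequence, we may assume that $KB$ has one disjunct. If $r=1$, every first-order sentence is equivalent to an $\exists^*\forall^*$ sentence, by the usual quantifier elimination for monadic logic.

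Replace the leading existential variables by new constants that denote witnesses in $M_j$. Along a subsequence, the expanded profiles converge to a point of entropy at least $h(\mu)$. Forgetting the new constants is continuous on profiles and $N^{O(1)}$-to-one on worlds. So it suffices to treat sentences without leading existential quantifiers.

When $KB$ is $\theta\wedge\sigma$, Lemma 4 gives $d_\sigma(\mu)=0$. We may then shrink $U$ so that every world with profile in $U$ satisfies $\sigma^\tau$. Three cases remain.

**1) Universal sentences:** Let $KB$ be $\forall\bar x\,\chi$ with $\chi$ statistical. This includes $\theta\wedge\sigma$ for universal $\theta$. Put $\varepsilon=\tau/4$, and choose a simple function $s$ within $\varepsilon$ of $d_\chi$. For some $k$, the value $s(W,\bar a)$ is the average over $\bar y\in W^k$ of a fixed function of the type of $(\bar a,\bar y)$.

List the named elements of $M_j$ together with $n$ independent uniform elements. Fix an assignment of list positions to $\bar x$, and condition on the elements $\bar a$ in those positions. Let $\hat s$ be the same average, taken over $k$-tuples of list positions. Its mean is $s(M_j,\bar a)+O(1/n)$, and changing one remaining sample element changes it by $O(1/n)$.

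McDiarmid's inequality (McD89) says that a function of $n$ independent variables, each able to change it by at most $C/n$, exceeds its mean by $t$ with probability at most $e^{-2t^2n/C^2}$. Hence $\hat s\le s(M_j,\bar a)+\varepsilon$ except with probability $e^{-\Omega(n)}$, uniformly in $j$. There are only polynomially many assignments, so this holds for all of them with probability $1-o(1)$.

If the sampled elements are also distinct and unnamed, the induced substructure has $d_\chi\le\tau_j+3\varepsilon$ everywhere. Let $j\to\infty$ with $n$ fixed. We find that $V_n$ satisfies $KB^\tau$ with probability $1-o(1)$ as $n\to\infty$. Apply (2).

**2) Few universal quantifiers:** Let $r\ge2$, and let $\theta$ have $k<r$ universal quantifiers. Assume either that $\theta$ is equality-free or that it has the form $\forall x\exists\bar y\,\alpha$.

*Blow up* $M_j$ to size $N$ by replacing its unnamed elements with classes of copies, of sizes differing by at most one. Evaluate predicates by projecting to $M_j$. This preserves equality-free sentences. It also preserves $\forall x\exists\bar y\,\alpha$ with equality, since every element lies in a substructure isomorphic to $M_j$.

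As $N\to\infty$, the distribution of $m$-types in the blow-up is within $O(m^2/|M_j|)+o(1)$ of that in $M_j$. Letting $j$ grow slowly with $N$, we get models $W_N$ of $\theta$, of every large size, whose profiles converge to $\mu$.

Fix Skolem functions for $\theta$ in $W_N$. Over all $N^k$ assignments to the universal variables, the matrix of $\theta$ inspects only $O(N^{r-1})$ ground atoms. Apply Lemma 5 to a neighborhood of $\mu$ whose closure lies in the interior of $U$. In each resulting world, restore the inspected atoms to their values in $W_N$.

The same Skolem functions now verify $\theta$. Only $O(N^{r-1})$ principal atoms have been restored, so each proportion changes by $O(1/N)$. Restoration is at most $2^{O(N^{r-1})}$-to-one, which gives the required count.

**3) Two universal quantifiers:** Let $r=2$, and let $\theta=\forall x\forall y\exists z_1\cdots\exists z_k\,\alpha$ be equality-free. We adapt the argument of (GS83).

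Choose $M_j$ that realizes every 2-type of positive $\mu_2$-probability. Form a model $M$ of $\theta$ by replacing every element of $M_j$ with $k+3$ copies, and letting the constants denote first copies. Any pair in $M$ has witnesses that are unnamed, distinct from one another, and distinct from the pair. Moreover, any two 1-types of unnamed elements of $M$, equal or not, are realized by two distinct unnamed elements.

Take a world $V$ of size $N-\lfloor\sqrt N\rfloor$ in the support of the appropriate $\mu_n$. Add $\lfloor\sqrt N\rfloor$ new elements, divided as evenly as possible among the 1-types of unnamed elements of $M$. For each unordered pair of unnamed elements that includes a new one, choose a 2-type uniformly and independently among those that occur in $M$ and extend the given 1-types. Since $r=2$, this defines a world.

Every pair $(a,a')$ in this world has a type realized in $M$. Condition on this type, and fix a corresponding configuration of witnesses in $M$. There are $\Omega(\sqrt N)$ disjoint $k$-tuples of new elements that avoid $a,a'$ and have the required 1-types. They reproduce the configuration independently, each with probability bounded below by a positive constant. So $\theta$ fails with probability at most $N^2e^{-\Omega(\sqrt N)}<1$.

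Thus, for large $N$, every such $V$ extends to a model of $\theta$ of size $N$. The extension changes each proportion by $o(1)$, and distinct worlds $V$ have distinct extensions. Apply (2) to the worlds $V$ with profile near $\mu$. ∎

*Proof of Theorem 1.* Uniformly over worlds of size $N$,
$$\log(\text{weight of }W)=\big(g^*(\pi_W)+o(1)\big)N^r.\tag{4}$$
For $p$, this follows from $\log\binom nk=n\,b(k/n)+O(\log(n+1))$. For $s$, an isomorphism class contains at most $N!\,N^{O(1)}=e^{o(N^r)}$ worlds, since $r\ge2$.

Let $J_0$ be the maximum of $J^*$ on $S(KB)$. The sets
$$\{\mu\in S^\tau\setminus U:\ J^*(\mu)\ge J_0-4\delta\}$$
are compact, and decrease to the empty set as $\tau,\delta\downarrow0$. Fix $\tau_0$ and $\delta$ for which this set is empty.

By Lemma 3 and (4), each point of $S^{\tau_0}\setminus U$ has an open neighborhood whose worlds have total weight at most $\exp((J_0-3\delta)N^r)$ for large $N$. Finitely many of these neighborhoods cover $S^{\tau_0}\setminus U$. By compactness, together with $U$ they contain the profiles of all sufficiently large models of $KB^{\tau_0}$. So for $\tau\le\tau_0$, the models of $KB^\tau$ with profile outside $U$ have total weight $O(\exp((J_0-3\delta)N^r))$.

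Now apply Proposition 6 and (4) at a characteristic point. For large $N$, the models of $KB^\tau$ have total weight at least $\exp((J_0-\delta)N^r)$. Dividing gives the theorem. ∎

The proof also allows a separate tolerance for each comparison. Use the largest tolerance in the upper bound and the smallest in the lower bound.

## 4 Understanding the Limits

Outside the tame prefixes, the characteristic points can be certain of the wrong answer.

**Theorem 7:** *Let $r\ge2$, and let $\Pi$ be a prefix that is not tame for $r$ with equality (respectively, without equality). There are a vocabulary of largest arity $r$ containing a unary predicate $A$, a sentence $\theta$ with prefix $\Pi$ (respectively, an equality-free one), and an unnested statistical sentence $\sigma$ such that the following hold for $KB=\theta\wedge\sigma$ and all three methods.*

1. *For each $\tau>0$, $KB^\tau$ has models of all large sizes.*
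2. *Every characteristic point has $\mu(A(x))=1$.*
3. *For a new constant $c$, $\ \lim_{\tau\to0}\liminf_{N\to\infty}\Pr_N^{*,\tau}(A(c)\mid KB)=0$.*

*In the equality-free case, $\Pr_\infty^*(A(c)\mid KB)$ exists and is $0$.*

### 4.1 A Criterion for Failure

Our vocabularies have no constants. They contain $A$, two $r$-ary predicates $R$ and $T$, and possibly some auxiliary predicates of arity at most two. Omitting variables, let $\sigma$ be the conjunction of
$$\|R\|\approx\tfrac12,\qquad \|T\|\approx\tfrac12,\qquad \|A\|\approx1\ \vee\ \big(\|A\|\approx0\wedge\|R(\bar x)\wedge T(\bar x)\|\approx\tfrac13\big),$$
and of $\|Q\|\approx0$ for each auxiliary predicate $Q$ of arity $r$.

**Lemma 8:** *Conclusions 1–3 hold if $\theta$ has the following properties.*

*(i) It is true whenever all predicates other than $R$ and $T$ are empty.*

*(ii) Its models give rise to a point at which $A$ has proportion 1, the auxiliary predicates of arity $r$ have proportion 0, and the principal atoms of $R$ and $T$ are independent fair coins.*

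*(iii) For infinitely many $N$, once all predicates except $T$ are fixed, its models of size $N$ allow only $e^{o(N^r)}$ values of $T\cap A^r$.*

*If (iii) holds for all $N$, the degree of belief in $A(c)$ is $0$.*

*Proof.* Each $g^*$ is constant on $S(KB)$, so every method's characteristic points maximize $h$. The point in (ii) belongs to $S(KB)$ and has $h\ge\log4$. By subadditivity, a point of $S(KB)$ with $\mu(A)=0$ has entropy at most
$$h_0=H(\tfrac13,\tfrac16,\tfrac16,\tfrac13),\qquad \log2<h_0<\log4.$$
Since $\mu(A)\in\{0,1\}$ on $S(KB)$, this proves conclusion 2.

By (i), there are at least $\exp((h_0-o(1))N^r)$ models of $KB^\tau$ with $A$ empty. This proves conclusion 1.

Now count the models with $\|A\|\ge1-\tau$, for $N$ as in (iii) and $\tau<1/2$. There are $2^{N^r}$ choices for $R$, at most $e^{b(\tau)N^r}$ for each auxiliary predicate of arity $r$, and $e^{O(N^{r-1})}$ for the predicates of smaller arity. For $T$, there are $e^{o(N^r)}$ choices on $A^r$ and at most $2^{r\tau N^r}$ elsewhere. The total is at most $\exp((\log2+\kappa(\tau)+o(1))N^r)$, where $\kappa(\tau)\to0$ as $\tau\to0$.

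By (4), after enlarging $\kappa$, the weights of any two models of $KB^\tau$ differ by a factor of at most $\exp((\kappa(\tau)+o(1))N^r)$. For small $\tau$, the models with $\|A\|\le\tau$ therefore have probability tending to 1 along these $N$. The probability of $A(c)$ is then at most $\tau+o(1)$. ∎

### 4.2 The Counterexamples

Dummy quantifiers can always be inserted, so it suffices to treat a subsequence of $\Pi$.

Without equality, a prefix that is not tame has at least $r$ universal quantifiers. If an existential quantifier lies between two of them, the prefix contains $\forall^a\exists\forall^{r-a}$ for some $1\le a<r$. Otherwise it contains $\forall^{\max(r,3)}\exists$.

With equality, a prefix that is not tame contains $\forall\exists\forall$ or $\forall\forall\exists$.

**1) The prefix $\forall^a\exists\forall^{r-a}$:** We generalize item **C**. Let $\theta$ be
$$\forall x_1\cdots\forall x_a\,\exists u\,\forall x_{a+1}\cdots\forall x_r\ \big(A(x_1)\Rightarrow(T(\bar x)\Leftrightarrow R(u,x_2,\dots,x_r))\big).$$
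Property (i) is clear. Given $A$ and $R$, a Skolem function determines $T\cap A^r$. There are $N^{N^a}=e^{o(N^r)}$ such functions, so (iii) holds for all $N$.

For (ii), let $A$ be the whole domain, choose $R$ uniformly, and define $T$ using $u=x_1+1\pmod N$. On a sample of distinct, pairwise nonconsecutive elements, all atoms of $R$ and $T$ are independent fair coins. A random sample of fixed size has this property with probability tending to 1. Applying this to samples of sizes $m$ and $2m$ shows that the proportions of $m$-types have the required limiting means and vanishing variances.

**2) The prefix $\forall^{\max(r,3)}\exists$:** Use auxiliary binary predicates $Y$ and $P_i,E_i$ for $1\le i<r$. Let $\theta$ be the conjunction of
$$\forall u\forall v\forall x\ \bigwedge_{i}\big(P_i(u,x)\wedge P_i(v,x)\Rightarrow E_i(u,v)\big),$$
$$\forall u\forall v\forall y\ \Big(\bigwedge_iE_i(u,v)\Rightarrow(Y(u,y)\Leftrightarrow Y(v,y))\Big),$$
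$$\forall x_1\cdots\forall x_r\exists u\ \Big(A(x_1)\Rightarrow\bigwedge_iP_i(u,x_i)\wedge(T(\bar x)\Leftrightarrow Y(u,x_r))\Big).$$
Sharing universal variables gives the stated prefix, and (i) is clear. By the first two conjuncts, all $u$ satisfying $\bigwedge_iP_i(u,x_i)$ give the same value to $Y(u,x_r)$. So the other predicates determine $T\cap A^r$, and (iii) holds for all $N$.

For (ii), let $A$ be the whole domain, and color the domain evenly with $q=\lfloor\log N\rfloor$ colors. Designate $q^{r-1}$ elements as codes for the $(r-1)$-tuples of colors. Let $P_i(u,x)$ say that $u$ is a code whose $i$th entry is the color of $x$. Let $E_i(u,v)$ say that $u$ and $v$ are codes with the same $i$th entry.

Choose $Y(u,y)$ by independent fair coins when $u$ is a code, and make it false otherwise. Define $T$ by the third conjunct, and choose $R$ uniformly and independently. The auxiliary predicates have proportions tending to zero. On a sample with distinct colors, the atoms of $R$ and $T$ are independent fair coins. The second-moment argument of the previous case applies.

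**3) The prefixes $\forall\exists\forall$ and $\forall\forall\exists$, with equality:** Suppose that $\gamma$ is a sentence in the auxiliary predicates with the given prefix. Suppose also that it omits infinitely many finite sizes, and has arbitrarily large models in which the proportions of its binary predicates tend to zero.

Let $x,y$ be its universal variables and $\alpha$ its matrix. Obtain $\theta$ by replacing $\alpha$ with
$$(A(x)\Leftrightarrow A(y))\wedge(A(x)\Rightarrow\alpha).$$
Then $\theta$ says that either $A$ is empty, or $A$ is the whole domain and $\gamma$ holds. Property (i) is immediate. For (ii), add uniformly random $R$ and $T$ to the large models of $\gamma$. Property (iii) holds at every omitted size, since $A$ must then be empty.

For $\forall\exists\forall$, take $\gamma$ to describe a perfect matching:
$$\forall x\exists z\forall y\ \big(z\ne x\wedge(F(x,y)\Leftrightarrow y=z)\wedge(F(x,y)\Leftrightarrow F(y,x))\big).$$

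For $\forall\forall\exists$, the next lemma supplies $\gamma$ and completes the proof of Theorem 7. Its inductive mechanism is Goldfarb's (Gol84), which Pacholski and Szwast (PS93) also adapted to refute a 0-1 law. We give a version with the exact properties needed here.

**Lemma 9:** *There is a $\forall\forall\exists$ sentence with equality, using unary and binary predicates, whose finite models have exactly the sizes $1+m(m+1)/2$, $m\ge0$. It has models of these sizes in which the proportions of all binary predicates tend to zero.*

*Proof.* Let $G$ range over three binary predicates $\mathrm{Pred},\mathrm{Cur},\mathrm{Tar}$. Call $v$ a *$G$-value* of $p$ if $G(p,v)$ holds. We also use binary predicates $\mathrm{Cur}^+,\mathrm{Tar}^+,\mathrm{Next},Q_G$ and unary predicates $\mathrm{Num},Z,\mathrm{Done},Z_G$. The sentence is $\forall x\forall y\exists z$ followed by the conjunction of these clauses.

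**(C0)** The following conditions, which do not mention $z$:

- $Z(x)\wedge Z(y)\Rightarrow x=y$, and $Z(x)\Rightarrow\mathrm{Num}(x)$;
- $\mathrm{Pred}(x,y)\Rightarrow\mathrm{Num}(x)\wedge\neg Z(x)\wedge x\ne y$;
- $G(x,y)\Rightarrow(Z_G(x)\Leftrightarrow Z(y))$;
- $Q_G(x,y)\Rightarrow\neg\mathrm{Num}(x)$;
- $\mathrm{Done}(x)\wedge\mathrm{Cur}(x,y)\Rightarrow\mathrm{Tar}(x,y)$.

**(C1)** $\mathrm{Num}(x)\wedge\neg Z(x)\wedge\mathrm{Num}(y)\wedge\neg\mathrm{Pred}(x,y)\Rightarrow\mathrm{Pred}(x,z)\wedge(x\neq y\Rightarrow\neg\mathrm{Pred}(y,z))$.

**(C2)** $\neg\mathrm{Num}(x)\wedge x=y\Rightarrow Q_{\mathrm{Pred}}(x,z)$.

**(C3)** $G(x,y)\wedge\neg Z(y)\Rightarrow Q_G(z,x)\wedge Z_{\mathrm{Cur}}(z)\wedge\mathrm{Tar}^+(z,y)$, with $x$ and $y$ interchanged when $G$ is $\mathrm{Tar}$.

**(C4)** $\mathrm{Cur}^+(x,y)\Rightarrow\mathrm{Cur}(x,z)\wedge\mathrm{Pred}(y,z)$, and $\mathrm{Tar}^+(y,x)\Rightarrow\mathrm{Tar}(y,z)\wedge\mathrm{Pred}(x,z)$.

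**(C5)** $Q_G(x,y)\Rightarrow\mathrm{Cur}^+(x,z)\wedge(G(y,z)\Leftrightarrow\mathrm{Done}(x))$.

**(C6)** $Q_G(y,x)\wedge\neg\mathrm{Done}(y)\Rightarrow\mathrm{Next}(y,z)\wedge Q_G(z,x)$.

**(C7)** $\mathrm{Next}(x,y)\Rightarrow\mathrm{Tar}(x,z)\wedge\mathrm{Tar}(y,z)$, and $\mathrm{Next}(y,x)\Rightarrow\mathrm{Cur}^+(y,z)\wedge\mathrm{Cur}(x,z)$.

**(C8)** If $x,y$ are distinct elements outside $\mathrm{Num}$, not related in either direction by $\mathrm{Next}$, $Q_{\mathrm{Cur}}$ or $Q_{\mathrm{Tar}}$, then
$$(\mathrm{Cur}(x,z)\wedge\neg\mathrm{Cur}(y,z))\vee(\mathrm{Tar}(x,z)\wedge\neg\mathrm{Tar}(y,z)).$$

*The intended models.* Take the numbers $0,\dots,m$, which form $\mathrm{Num}$, together with the pairs $(i,t)$ for $0\le i\le t\le m-2$. The size is $1+m(m+1)/2$.

Let $Z$ hold of $0$, and let $\mathrm{Pred}$ send $j$ to $j-1$. The relations $\mathrm{Cur},\mathrm{Tar},\mathrm{Cur}^+,\mathrm{Tar}^+$ send $(i,t)$ to $i,\ t,\ i+1,\ t+1$, respectively. The relation $\mathrm{Next}$ sends $(i,t)$ to $(i+1,t)$ when $i<t$, and $\mathrm{Done}$ holds of $(i,t)$ when $i=t$. Finally, $Z_G(p)$ means $G(p,0)$, and $Q_G((i,t),p)$ means $G(p,t+1)$. Each binary relation has $O(m^3)$ tuples, so its proportion tends to zero.

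Each clause separately has a witness. In (C3), a nonzero value $v$ has witness $(0,v-1)$, and the other witnesses are read off the definitions. We must check that one $z$ serves all clauses at each $(x,y)$.

- For two numbers, the premises of (C1) and (C3) exclude each other.
- For $x=(i,t)$ and a number $y$, clauses (C3), (C4), (C5) apply only at the distinct values $y=i,\ i+1,\ t+2$.
- For a number $x$ and $y=(i,t)$, clauses (C3), (C4), (C6) apply only at the distinct values $x=t,\ t+1,\ t+2$.
- For two equal pairs, only (C2) applies. For distinct pairs, $\mathrm{Next}$ preserves $t$ and increases $i$, while $Q_{\mathrm{Cur}}$ and $Q_{\mathrm{Tar}}$ increase $t$. So the only overlap is between $Q_{\mathrm{Cur}}$ and $Q_{\mathrm{Tar}}$ in the same direction. The witnesses for (C5) and (C6) do not depend on $G$.

*Uniqueness of values.* Now take any finite model. Let $L_0$ be the denotation of $Z$, and let $L_{j+1}$ consist of the elements with a $\mathrm{Pred}$-value in $L_j$. We prove by induction that

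- $(a_j)$: $|L_j|\le1$;
- $(b_j)$: for each $G$, an element with a $G$-value in $L_j$ has no other $G$-value.

Clause (C0) gives $(a_0)$ and $(b_0)$. Assume both statements through $j$.

Two distinct elements $x,y\in L_{j+1}$ would have the same unique $\mathrm{Pred}$-value. That value is not $y$, by (C0). This contradicts (C1), so $(a_{j+1})$ holds.

If $Q_G(c_0,p)$, then (C6) gives a *run* $c_0,c_1,\dots$ with $\mathrm{Next}(c_s,c_{s+1})$ and $Q_G(c_s,p)$. We stop the run at its first $\mathrm{Done}$ element, if any. By (C5) and (C4), each of its elements has a $\mathrm{Cur}$-value. If $c_s$ has one in $L_i$ and $(b_i)$ holds, then (C4) puts all its $\mathrm{Cur}^+$-values in $L_{i+1}$. By (C7), the next element of the run then has a $\mathrm{Cur}$-value in $L_{i+1}$.

To prove $(b_{j+1})$, suppose that $G(p,u)$ and $G(p,v)$, with $u\in L_{j+1}$. By (C0), neither value satisfies $Z$. Apply (C3) and (C4) to $v$. We obtain a run whose first element has a $\mathrm{Cur}$-value in $L_0$, and a $\mathrm{Tar}$-value $v'$ with $\mathrm{Pred}(v,v')$.

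If this run reaches $c_j$, the witness in (C5) belongs to $L_{j+1}=\{u\}$, so $c_j$ is $\mathrm{Done}$. Thus the run ends at some $c_s$ with $s\le j$. By (C0), $c_s$ has a $\mathrm{Tar}$-value in $L_s$. Working backwards with (C7) and $(b_s)$ shows that this is the only $\mathrm{Tar}$-value of $c_0$.

Hence $v'\in L_s$ and $v\in L_{s+1}$. If $s=j$, then $v=u$ by $(a_{j+1})$. If $s<j$, then $v=u$ by $(b_{s+1})$. This completes the induction.

*The size of the model.* The nonempty sets $L_j$ are distinct. Otherwise, taking unique predecessors would give an element of $Z$ with a predecessor. So $L_j$ is nonempty exactly for $j\le m$, for some $m\ge-1$. Call its element $j$, and call these elements *standard*.

A run starting with a standard $\mathrm{Cur}$-value $i$ has successive values $i,i+1,\dots$, and must end at some value $t\ge i$. By (C0), (C7) and (C5), all its elements have $\mathrm{Tar}$-value $t$, and $G(p,t+1)$ holds. Applying this to the run supplied by (C3) shows that every $G$-value is standard. Clause (C1), with $x=y$, now shows that $\mathrm{Num}$ consists exactly of the standard elements.

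By (C2), each element outside $\mathrm{Num}$ starts a run for $\mathrm{Pred}$. It therefore has a pair of values $(i,t)$ with $i\le t$, and $\mathrm{Pred}(p,t+1)$ holds for some $p$. Thus $t\le m-2$. Conversely, for each $t\le m-2$, the run supplied by (C3) for $\mathrm{Pred}(t+2,t+1)$ realizes all of $(0,t),\dots,(t,t)$ outside $\mathrm{Num}$.

No pair of values occurs twice outside $\mathrm{Num}$. Elements related by $\mathrm{Next}$ have different $\mathrm{Cur}$-values. If $Q_G(c,c')$, then $c'$ has a $G$-value larger than both values of $c$. All remaining distinct elements are separated by (C8).

Since the domain is nonempty, $m\ge0$, and the size is $1+m(m+1)/2$. ∎

### 4.3 What the Characteristic Points Leave Open

When the characteristic points disagree on a query, Corollary 2 gives only an interval. No rule based on $S(KB)$ alone can always resolve this. The knowledge bases $\|R(x,y)\|\approx0.3$ and $\|R(x,y)\wedge x\ne y\|\approx0.3$ have the same set $S(KB)$. Under random worlds, the first gives $R(c,c)$ degree of belief $0.3$, by symmetry among all $N^2$ ground atoms. The second leaves the diagonal unconstrained and gives $1/2$.

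Our statistical language also has restrictions. For unary vocabularies, (GHK94) treats negated comparisons, tolerances relative to very small reference classes, and quantified queries. We have not extended those features, and we do not revisit the unary center-of-mass characterization.

Within this language, the classification by prefix and arity is complete. For a tame prefix, witnesses can be supplied at negligible cost, and the characteristic points govern the agent's beliefs. Every other prefix can impose a constraint that pattern frequencies fail to detect and that is strong enough to change those beliefs.
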